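# On the Translation Guarantee of Cycle-Consistent Networks: An Elementary Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Cycle-consistent adversarial networks translate between two unpaired samples, which may differ in size and dimension. The main theorem of Chakrabarty and Das (NeurIPS 2022) bounds the 1-Wasserstein translation error attainable by a ReLU network of given width and depth. Its proof draws on three substantial results from approximation theory and empirical processes. We prove the theorem from scratch, using one sorting argument and one identity for the ReLU. The resulting bound is explicit, holds almost surely, and needs no approximation term. If the target dimension is at most the source dimension, the constant depends only on the size of the target's support. Otherwise the constant must grow with the target sample size, whatever the translator, and ours has the least possible order of growth.

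## 1 Introduction

CycleGAN [2] and its relatives learn two maps, called *translators*, that run in opposite directions between two data spaces. Each should turn the sample from one space into something a critic cannot distinguish from the sample in the other. A basic question is how accurately a network of prescribed size can do this.

Chakrabarty and Das answer it in Theorem 1 of [1]. They first fit a network that pushes the source *law* close to the target sample. They then compare this network with a Lipschitz map, which carries the sampling error of the source over to the target. However, the loss involves only two finite sets of points. It is enough to decide where each source point should go and to build a network that sends it there. Our contributions are as follows.

- We give a complete proof of the translation guarantee along these lines, under the original conditions on width, depth and sample size. It invokes no outside result [Theorem 1, Lemmas 1 and 2].
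- We obtain almost sure consistency without a concentration inequality [Corollary 1].
- We determine how the unspecified constant of [1] must depend on the target sample size [Theorem 1, Proposition 1].
- We show that the same network serves when the translator may not look at the source sample [Proposition 2].

## 2 Related work

The proof in [1] imports three results. The first is the lemma of Yang, Li and Wang [3] on generating discrete measures, which rests on an extension of the representation of piecewise linear functions by Daubechies *et al.* [4]. The second is a width–depth approximation rate for Lipschitz functions, of the kind proved in [5]. The third is the Wasserstein convergence rate of empirical measures. Later studies of CycleGAN [6, 7] bound population risks under smoothness assumptions on the true translators. We know of no other proof of the theorem of [1].

The closest argument to ours is that of Liu *et al.* [8], who match two samples of *equal* size by sorting along a line and interpolating with [3]. Unequal sizes call for a quantization step. The rate for equally weighted points is known [9, 10], and Li *et al.* [11, Theorem 4] obtain it by resampling along a Hilbert curve. Lemma 1 follows their idea. It replaces the curve by an ordering into columns, which goes back to Few's work on short paths [12], and it keeps track of both sample sizes.

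The layout of our network also has precedents. One layer selecting a group of points and the next resolving it appears in [13, 14], and retrieving the stored data of a group appears in [15]. Reserving neurons for the input and for a running sum comes from [4, 14]. Nagler [16] recently simplified the piecewise linear construction by decomposing slope jumps; his statement concerns scalar outputs, controlled weights and a different size budget. Lemma 2 works with step functions instead. Nothing then has to match at the breakpoints, jumps of either sign are treated alike, and both layers reduce to the same standard large-weight gate. Our proof is therefore also more elementary than the one that could be assembled from [3, 8, 11].

## 3 Preliminaries

### 3.1 Notations

The target space is $\mathbb R^d$ and the source space is $\mathbb R^k$, with $d,k\ge1$ arbitrary. We write $\phi_\#P$ for the image of a measure $P$ under $\phi$. The symbols $\vee$ and $\wedge$ denote maximum and minimum, and $\sigma(x)=x\vee0$ acts on vectors coordinatewise.

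**Definition 1** (ReLU network). The class $\Phi(W,L)_k^d$ consists of the maps $A_L\circ\sigma\circ A_{L-1}\circ\dots\circ\sigma\circ A_0:\mathbb R^k\to\mathbb R^d$, where the $A_i$ are affine and each of the $L$ hidden layers has at most $W$ neurons.

Idle neurons can always be added to make the width exactly $W$.

### 3.2 Problem setup

Let $X_1,\dots,X_{n_1}\sim\mu$ and $Y_1,\dots,Y_{n_2}\sim\nu$ be independent observations in $\mathbb R^d$ and $\mathbb R^k$, with empirical measures $\hat\mu_{n_1}$ and $\hat\nu_{n_2}$. Put $N=n_1\wedge n_2$. Suppose that

$$W\ge7d+1,\qquad L\ge3,\qquad n_1\le\frac{W-d-1}{2}\Big\lfloor\frac{W-d-1}{6d}\Big\rfloor\Big\lfloor\frac L2\Big\rfloor+2.\tag{1}$$

Theorem 1 of [1] asserts that some data-dependent translator $\phi\in\Phi(W,L)_k^d$ satisfies

$$\mathbb E\big[d_{\mathscr L_c^1}(\hat\mu_{n_1},\phi_\#\hat\nu_{n_2})\big]\le C\Big\{(k^2n_2)^{-1/k}+\sqrt k\,W^{-2/k}L^{-2/k}\Big\},\tag{2}$$

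where $d_{\mathscr L_c^1}$ is the 1-Wasserstein distance. The constant $C$ is left implicit there. It contains the Lipschitz constant of a map close to the fitted network, whose dependence on $n_1$ is not tracked.

## 4 Theoretical analysis

### 4.1 Data distributions

**Assumption 1.** *The laws $\mu$ and $\nu$ have Lebesgue densities, and $\mu$ has compact support.*

This is weaker than the assumption of [1], which also requires Sobolev densities and a compact support for $\nu$.

### 4.2 Class of discriminator functions

Let $c$ be the distance induced by any norm on $\mathbb R^d$, for example the $L^1$ norm adopted in [1]. The critics are the 1-Lipschitz functions for $c$, so that

$$d_{\mathscr L_c^1}(P,P')=\sup_{f\text{ 1-Lipschitz}}\int f\,d(P-P')\le\mathbb E\,c(Z,Z')$$

for any jointly defined $Z\sim P$ and $Z'\sim P'$.

Fix an axis-parallel cube containing the support of $\mu$, and let $B$ be its diameter under $c$. In coordinates that make this cube $[0,1]^d$, we have $c(x,x')\le B\|x-x'\|_\infty$.

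### 4.3 Translation guarantees

**Theorem 1.** *Under (1), there is a translator $\phi\in\Phi(W,L)_k^d$, built from the two samples, such that almost surely*

$$d_{\mathscr L_c^1}(\hat\mu_{n_1},\phi_\#\hat\nu_{n_2})\le\frac{4B\,N^{1-1/d}}{n_2}.\tag{3}$$

*In particular, (2) holds for all $d$, $k$ and $n_2$, even without its second term, with*

$$C=9B\quad\text{if }d\le k,\qquad\qquad C=9B\,n_1^{1/k-1/d}\quad\text{if }d>k.$$

*Proof of Theorem 1.* We use two lemmas, whose proofs open the Appendix. The first chooses the destinations of the source points.

**Lemma 1** (Sorting). *Any $n_1$ points of the cube can be listed as $x_1,\dots,x_{n_1}$ so that the points $z_j=x_{\lceil n_1j/n_2\rceil}$, $1\le j\le n_2$, satisfy*

$$d_{\mathscr L_c^1}\Big(\frac1{n_1}\sum_i\delta_{x_i},\ \frac1{n_2}\sum_j\delta_{z_j}\Big)\le\frac{4B\,N^{1-1/d}}{n_2}.$$

Apply this to the target sample. For (3), it remains to arrange that $\phi(Y_j)=z_j$ for every $j$.

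Since $\nu$ has a density, the first coordinates $t_j$ of the $Y_j$ are almost surely distinct. Relabel the $Y_j$ so that $t_1<\dots<t_{n_2}$. The index $\lceil n_1j/n_2\rceil$ is nondecreasing in $j$, so it changes at most $n_1-1$ times. Hence there is a step function $S$ with $S(t_j)=z_j$ and at most $n_1-1$ jumps, each midway between two consecutive $t_j$. The second lemma turns $S$ into a network.

**Lemma 2** (Step functions). *Let $w=W-d-1\ge d+1$, $p=\lfloor w/2\rfloor$ and $q=\lfloor w/(d+1)\rfloor$. Let*

$$S(t)=z+\sum_{r=1}^Ka_r\mathbf 1\{t>\tau_r\},\qquad z,a_r\in\mathbb R^d,\qquad K\le pq\lfloor L/2\rfloor.$$

*There are networks $S_M\in\Phi(W,L)_1^d$, $M=1,2,\dots$, such that for each $t\notin\{\tau_1,\dots,\tau_K\}$ we have $S_M(t)=S(t)$ for all large $M$.*

Under (1) we have $w\ge6d$, so $p\ge w/3$ and $q\ge\lfloor w/(2d)\rfloor\ge3\lfloor w/(6d)\rfloor$. Therefore

$$pq\Big\lfloor\frac L2\Big\rfloor\ \ge\ w\Big\lfloor\frac w{6d}\Big\rfloor\Big\lfloor\frac L2\Big\rfloor\ \ge\ \frac w2\Big\lfloor\frac w{6d}\Big\rfloor\Big\lfloor\frac L2\Big\rfloor+1\ \ge\ n_1-1,$$

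and Lemma 2 applies. Take the least $M$ with $S_M(t_j)=z_j$ for all $j$, and let $\phi$ apply $S_M$ to the first coordinate of its input. This projection is absorbed into $A_0$, which proves (3).

Finally, $N\le n_2$ gives $N^{1-1/d}/n_2\le N^{1/k-1/d}\,n_2^{-1/k}$. Since $4k^{2/k}\le4e^{2/e}<9$, the stated values of $C$ follow. $\square$

The right side of (3) is nonrandom and at most $4Bn_2^{-1/d}$. The consistency statement of [1] is thus immediate.

**Corollary 1** (Translation consistency). *Along any sequence of sample sizes and architectures satisfying (1) with $n_2\to\infty$, we have $d_{\mathscr L_c^1}(\hat\mu_{n_1},\phi_\#\hat\nu_{n_2})\to0$ almost surely.*

**Remark 1** (Forward translation). If $\nu$ also has compact support, exchanging the two spaces gives the same guarantees in the opposite direction.

### 4.4 Sharpness and choice of translator

When $d>k$, the constant in Theorem 1 grows with $n_1$. No proof can avoid this. The two results of this subsection are proved in the Appendix, and Theorem 1 depends on neither.

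**Proposition 1** (Lower bound). *There is $\kappa>0$, depending only on $\mu$ and $c$, such that whenever $n_2\le n_1/2$, every data-dependent map $\phi:\mathbb R^k\to\mathbb R^d$ satisfies*

$$\mathbb E\big[d_{\mathscr L_c^1}(\hat\mu_{n_1},\phi_\#\hat\nu_{n_2})\big]\ge\kappa\,n_1^{-1/d}.$$

**Remark 2.** Take $n_1\ge2$ and $n_2=\lfloor n_1/2\rfloor\ge n_1/3$. Condition (1) implies $n_1\le W^2L^2$, so the expression in braces in (2) is at most $(3+\sqrt k)\,n_1^{-1/k}$. Any valid constant therefore satisfies

$$C\ge\frac{\kappa}{3+\sqrt k}\,n_1^{1/k-1/d}.$$

Thus, if (2) is read with $C$ independent of $n_1$, it is true exactly when $d\le k$. For $d>k$ it holds only with a growing constant, and Theorem 1 attains the least possible order.

Our translator uses the two samples and needs no knowledge of $\nu$. The one in [1] uses the target sample and the law $\nu$, and is analyzed there for $k\ge2$. Lemma 2 supplies translators of that kind as well.

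**Proposition 2** (Translators independent of the source sample). *Assume (1), and let $k\ge2$ and $\epsilon>0$. There is $\phi\in\Phi(W,L)_k^d$, independent of the source sample, such that $\mathbb E[d_{\mathscr L_c^1}(\hat\mu_{n_1},\phi_\#\nu)]\le\epsilon$ and, for every $n_2$,*

$$\mathbb E\big[d_{\mathscr L_c^1}(\hat\mu_{n_1},\phi_\#\hat\nu_{n_2})\big]\le\Lambda B\,n_2^{-1/k}+\epsilon,\qquad
\Lambda=\begin{cases}2+\frac12\log_2n_1,&d=k=2,\\[2pt]6\,n_1^{(1/k-1/d)\vee0},&\text{otherwise.}\end{cases}$$

The choice $\epsilon=B(WL)^{-2/k}$ gives (2) again. For translators of this kind, some unbounded factor is unavoidable at $d=k=2$, as the last remark of the Appendix shows.

## 5 Conclusion and Future Work

The translation guarantee of [1] follows from sorting the two samples and computing one step function. The argument also shows that the attainable error is governed by the dimension of the target space. We have not revisited the results of [1] on Sobolev critics or on reconstruction in total variation.

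**Weights:** Like the theorem it proves, our construction places no limit on the weights, and $M$ grows as the gaps between the $t_j$ shrink. It would be useful to know the best error under a prescribed weight bound.

**Training:** The theorem concerns the existence of a good translator. Whether adversarial training reaches the accuracy (3) is a separate question.

## Appendix

***Proof of Lemma 1.*** Use coordinates in which the cube is $[0,1]^d$, and call the last coordinate the *height*. Let $m=\lfloor N^{1/d}\rfloor\ge N^{1/d}/2$. Cutting each of the other coordinates into $m$ equal parts divides the cube into $m^{d-1}$ columns. List the points column by column, and by increasing height within each column.

For $u\in(0,1]$ put $Q(u)=x_{\lceil n_1u\rceil}$, so that $z_j=Q(j/n_2)$. Let

$$I_j=\Big(\frac{j-1}{n_2},\frac j{n_2}\Big],\qquad e_j=\max_{u\in I_j}\|Q(u)-z_j\|_\infty.$$

Draw $u$ uniformly and pair $Q(u)$ with $z_j$ when $u\in I_j$. This couples the two measures at cost at most $(B/n_2)\sum_je_j$.

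Since $Q$ has at most $n_1-1$ jumps, at most $N$ of the $e_j$ are nonzero. On fewer than $m^{d-1}$ of the intervals $I_j$ does $Q$ change column, and for these $e_j\le1$. On any other interval, $e_j$ is at most $1/m$ plus the height gained by $Q$ over $I_j$. These gains total at most $1$ in each column. Hence

$$\sum_je_j\le m^{d-1}+\frac Nm+m^{d-1}\le4N^{1-1/d}.\qquad\square$$

***Proof of Lemma 2.*** For real $a$ and $s\ne0$,

$$\sigma(Ms+a)-\sigma(Ms)=a\,\mathbf 1\{s>0\}\qquad\text{once }M|s|\ge|a|,\tag{4}$$

because both arguments then lie on the same side of zero. Call the left side a *gate*. For $a\in\mathbb R^d$ we apply it coordinatewise. This takes $d+1$ neurons, since $\sigma(Ms)$ is shared.

The case $K=0$ is trivial. Otherwise, add zero jumps at existing thresholds until $K=pq\lfloor L/2\rfloor$, and split the jumps into $\lfloor L/2\rfloor$ batches of size $pq$. Fix $t$ off the thresholds. The weights below do not depend on $t$, and each of the finitely many identities used holds for all large $M$.

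In every layer, reserve $d+1$ neurons to pass on $t$ and a running total, initially $z$, by means of $v=\sigma(v+M)-M$. It suffices to add one batch to the total using two layers and $w$ further neurons in each. If $L$ is odd, the last layer only passes the total on.

Write the jumps of a batch row by row in a $p\times q$ table $(\tau_{ij},a_{ij})$, in nondecreasing order of threshold. Let $\iota$ be the last row whose first threshold is below $t$, with $\iota=1$ if there is none. All thresholds in earlier rows are below $t$, and all those in later rows are above it. So the batch contributes

$$b_\iota+\sum_{j=1}^qa_{\iota j}\mathbf 1\{t>\tau_{\iota j}\},\qquad\text{where }b_i=\sum_{i'<i}\sum_{j=1}^qa_{i'j}.\tag{5}$$

*The first layer finds the row.* It computes $h_i=\mathbf 1\{t>\tau_{i1}\}$ for $2\le i\le p$ by scalar gates, using $2(p-1)\le w$ neurons. For any fixed numbers or vectors $u_1,\dots,u_p$,

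$$u_\iota=u_1+\sum_{i=2}^p(u_i-u_{i-1})h_i.\tag{6}$$

Thus $b_\iota$, $a_{\iota j}$ and $\tau_{\iota j}$ are affine functions of the first layer's output. Add $b_\iota$ to the total.

*The second layer evaluates the row.* It applies $q$ vector gates, with $s=t-\tau_{\iota j}$ and $a=a_{\iota j}$, using $(d+1)q\le w$ neurons. Their arguments are affine in the first layer's output, as required. By (4), their values are the remaining terms of (5), and the next affine map adds them to the total. $\square$

This completes the proof of Theorem 1.

***Proof of Proposition 1.*** Let $p_\mu$ be the density of $\mu$. Choose $H$ so that $A=\{p_\mu\le H\}$ has $\mu(A)\ge7/8$. Let $V$ be the volume of the unit ball of $c$, and define $\rho$ by $n_1HV(2\rho)^d=1/8$.

Call $X_i$ *isolated* if it lies in $A$ and no other sample point in $A$ is within distance $2\rho$ of it. By a union bound, this fails with probability at most $1/8+n_1HV(2\rho)^d=1/4$. So the number $J$ of isolated points has $\mathbb EJ\ge3n_1/4$.

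The open balls of radius $\rho$ about the isolated points are disjoint, so at most $n_2$ of them contain a point $\phi(Y_j)$. The critic $f(x)=\min_jc(x,\phi(Y_j))$ therefore gives

$$d_{\mathscr L_c^1}(\hat\mu_{n_1},\phi_\#\hat\nu_{n_2})\ge\rho\,\frac{J-n_2}{n_1}.$$

The right side has expectation at least $\rho/4=\frac18(8HV)^{-1/d}n_1^{-1/d}$. $\square$

***Proof of Proposition 2.*** Let $t_j$ be the first coordinate of $Y_j$, now without relabeling. Its law has no atoms, so there are nonrandom thresholds $\tau_1<\dots<\tau_{n_1-1}$ cutting the line into intervals of probability $1/n_1$ each. Let $S$ take the value $X_i$ on the $i$th interval. Given the target sample, the points $S(t_j)$ are independent draws from $P=\hat\mu_{n_1}$. Denote their empirical measure by $P'$.

The networks $S_M$ of Lemma 2 are bounded uniformly in $M$, the input and the target sample. Indeed, a scalar gate always lies between $0$ and $a$. Hence the computed $h_i$ lie in $[0,1]$, the right sides of (6) are bounded, and so are the vector gates. Passing on the total replaces each coordinate $v$ by $v\vee(-M)$, which does not increase $|v|$.

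By bounded convergence, some nonrandom $M$ gives $\mathbb E\,c(S_M(t_1),S(t_1))\le\epsilon$. Let $\phi$ apply this $S_M$ to the first coordinate. The first claim follows, and so does $\mathbb E[d_{\mathscr L_c^1}(P',\phi_\#\hat\nu_{n_2})]\le\epsilon$.

We bound $\mathbb E[d_{\mathscr L_c^1}(P,P')]$ by the classical dyadic argument [17, 18]. Partition the cube into its $2^{\ell d}$ dyadic cells of level $\ell$. For a critic $f$, let $f_\ell$ equal, on each cell, the value of $f$ at the center of that cell. Then $f_0$ is constant, $f_\ell\to f$ uniformly, and $|f_\ell-f_{\ell-1}|\le B2^{-\ell-1}$. Telescoping gives

$$d_{\mathscr L_c^1}(P,P')\le B\sum_{\ell\ge1}2^{-\ell-1}\sum_{E\text{ of level }\ell}|P(E)-P'(E)|.$$

The inner sum is at most $2$. Its conditional mean is also at most $\sum_E\sqrt{P(E)/n_2}\le\sqrt{(2^{\ell d}\wedge n_1)/n_2}$, by the binomial variance and Cauchy–Schwarz. Consequently

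$$\mathbb E\big[d_{\mathscr L_c^1}(P,P')\big]\le\frac{B\,T}{\sqrt{n_2}},\qquad T=\sum_{\ell\ge1}2^{-\ell}\sqrt{2^{\ell d}\wedge N}.$$

Put $D=d\vee k$. There are three cases.

- If $D\ge3$, replace $d$ by $D$ and split the sum at $2^\ell=N^{1/D}$. The two geometric series give $T\le\{(1-2^{-1/2})^{-1}+2\}N^{1/2-1/D}\le6N^{1/2-1/D}$.
- If $d=1$ and $k=2$, then $T\le\sum_{\ell\ge1}2^{-\ell/2}<6$.
- If $d=k=2$, the same split gives $T\le\frac12\log_2N+2$.

Since $k\ge2$, we have $N^{1/2-1/D}n_2^{-1/2}\le n_1^{1/k-1/D}n_2^{-1/k}$, and the result follows. $\square$

**Remark.** Let $d=k=2$, and let $\mu$ be uniform on the unit square. The theorem of Ajtai, Komlós and Tusnády [19], used only in this remark, says that $\alpha_n=\mathbb E[d_{\mathscr L_c^1}(\mu,\hat\mu_n)]$ lies between two positive multiples of $\sqrt{(\log n)/n}$ for $n\ge2$.

Let $R_n$ be the empirical measure of $n$ independent draws from any law $R$. Coupling each draw optimally with a draw from $\mu$, and then using Jensen's inequality, gives

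$$\alpha_n\le\mathbb E\big[d_{\mathscr L_c^1}(\mu,R_n)\big]+d_{\mathscr L_c^1}(\mu,R)\le2\,\mathbb E\big[d_{\mathscr L_c^1}(\mu,R_n)\big].$$

If $\phi$ is independent of the source sample, apply this conditionally on $\phi$, with $R=\phi_\#\nu$, $n_2=n$ and $n_1=n^2$. The left side of (2) is then at least $\alpha_n/2-\alpha_{n^2}$, which has order $\sqrt{(\log n)/n}$. The expression in braces is $\mathcal O(n^{-1/2})$. In this case, therefore, a constant independent of $n_1$ requires the translator to use the source sample, as it does in Theorem 1.
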